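\documentclass[english]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{round}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true, citecolor=blue, linkcolor=blue}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Characterizations of ordinal margin voting rules\\ by consistency under random districting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Condorcet voting rules use only the \textit{ordinal margin graph} of an election, which records who beats whom head-to-head and how these victories are ordered by size. Ding, Holliday, and Pacuit asked whether invariance properties of this kind follow from axioms with independent normative content. We derive this one from a principle of representation that we call District Consistency. Suppose a large electorate is sorted at random into districts, of any odd sizes and in any number of tiers, and each district's delegate reports its majority preferences. The axiom requires that one fixed way of counting the delegates' ballots always reproduce the result of the direct election. For ballots without ties and elections whose margins are all distinct, we prove that a rule with arbitrary outputs satisfies this single axiom if and only if it depends only on the ordinal margin graph and on which pairs of comparisons appear together on some ballot. Block Invariance removes the second dependence. For margin-based rules that accept all asymmetric ballots, so that voters may be indifferent, the same axiom characterizes Fishburn's class C1. As an application, we show that for linear ballots and any number of candidates, Minimax is the only voting method that satisfies District Consistency and four axioms satisfied by Plurality.
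\end{abstract}

\tableofcontents

\section{Introduction}\label{Intro}

When the head-to-head majorities in an election form a cycle, a voting rule must overrule some of them. Several well-known rules decide which to overrule by asking which majorities are larger than which, and never by how much. They include Minimax (\citealt{Simpson1969}, \citealt{Kramer1977}), Ranked Pairs (\citealt{Tideman1987}), Beat Path (\citealt{Schulze2011}), and Split Cycle (\citealt{HP2023}). The Borda Count is not of this kind, since it adds margins together. Neither are Plurality and Instant Runoff Voting (IRV), which use information that the margins do not contain.

For a precise statement, fix a finite set $X$ of at least two \textit{candidates} and an infinite set of \textit{voters}. Except in Section~\ref{Indifference}, a \textit{ballot} is a tournament on $X$, that is, a relation containing exactly one of the \textit{comparisons} $(x,y)$ and $(y,x)$ for any distinct $x,y\in X$, and nothing else. A \textit{profile} $\bP$ assigns a ballot to each member of a nonempty finite set $V(\bP)$ of voters. It is \textit{linear} if all of its ballots are linear orders. The \textit{margin} $\cM_\bP(x,y)$ is the number of ballots containing $(x,y)$ minus the number containing $(y,x)$. We call $\bP$ \textit{uniquely weighted} if the numbers $\cM_\bP(x,y)$ for $x\neq y$ are all distinct, and hence nonzero. A \textit{voting rule} $F$ is a function, with values of any kind, on a set $\mathrm{dom}(F)$ of profiles. It is \textit{margin-based} if $F(\bP)$ depends only on $\cM_\bP$.

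\begin{definition}
The \textit{ordinal margin graph} of $\bP$ has an edge $(x,y)$ whenever $\cM_\bP(x,y)>0$, and its edges are weakly ordered by their margins. A voting rule is \textit{ordinal} if it gives the same outcome to any two profiles in its domain with the same ordinal margin graph.
\end{definition}

\noindent This is the \textit{ordinal margin invariance} of \citet{Holliday2024}, who notes that its normative status is unclear. \citet{DHP2025} showed that a rule on linear profiles is margin-based exactly when it satisfies two axioms of equal treatment, Preferential Equality and Neutral Reversal. They closed by asking whether other invariance properties have comparable foundations. Among their examples were ordinal margin invariance and the class C1 of \citet{Fishburn1977}, and they doubted that compelling axioms would continue to exist as the invariance becomes stronger. Their own axioms describe changes to a profile that leave every margin fixed. To reach ordinal rules, one needs a reason to disregard changes that alter the ratios between margins.

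In this paper, we find such a reason in the relation between direct and representative elections. Suppose a large electorate is divided into districts at random. Each district sends a delegate, who is instructed to vote on each pair of candidates as the majority of the district does. There is no gerrymandering and no geographical sorting of opinion. With two candidates, the assembly of delegates then elects the same candidate as the voters would. Our axiom of District Consistency (Definition~\ref{DC}) asks for this agreement with any number of candidates.

For an example of a violation, consider the electorate on the left below and districts of three voters. The majority relation of a district is $abc$ if at least two members submit $abc$, it is $cba$ if at least two submit $cba$, and otherwise it is $bca$. This yields the assembly on the right.
\begin{center}
\begin{tabular}{ccc}
40\% & 25\% & 35\% \\ \hline
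$a$ & $b$ & $c$\\
$b$ & $c$ & $b$\\
$c$ & $a$ & $a$
\end{tabular}\qquad\qquad
\begin{tabular}{ccc}
35.2\% & 36.625\% & 28.175\% \\ \hline
$a$ & $b$ & $c$\\
$b$ & $c$ & $b$\\
$c$ & $a$ & $a$
\end{tabular}
\end{center}
Among the voters, Plurality elects $a$ and IRV elects $c$. In the assembly, both elect $b$. Thus, under either rule, whoever decides whether to use districts can change the winner without drawing a single boundary. Borda has the same problem. If 65\% of voters submit $abc$ and the rest submit $bca$, it elects $b$, but 71.825\% of delegates submit $abc$, and then it elects $a$. Ordinal rules are unaffected. In the displayed example, the margins change from 30, 20, and 20 points to 43.65, 29.6, and 29.6 points, so their order is preserved.

It is easy to show that ordinal rules always satisfy District Consistency. Our main theorem (Theorem~\ref{Main}) concerns the converse. On uniquely weighted profiles, District Consistency by itself allows a rule to use just two things: the ordinal margin graph, and the list of pairs of comparisons that appear together on at least one ballot. The list carries no information once every ranking has been submitted by someone. So on uniquely weighted linear profiles, District Consistency and Block Invariance characterize the ordinal rules (Corollary~\ref{LinCor}). We do not assume that the rule is margin-based, neutral, monotonic, or continuous. Nor does districting itself reduce a profile to its margins, since the delegates' ballots also reflect correlations between different comparisons.

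Two limits on the normative force of the axiom should be stated. First, its delegates represent district majorities. Someone who thinks that a district should be represented by a randomly chosen member will not be moved by it. Second, the count may not depend on the districting scheme, so a ballot is treated in the same way whether it speaks for one person or for many. The main theorem makes use of this by varying the district sizes and the number of tiers. However, for rules that accept all tournament ballots and are defined by finitely many linear comparisons, a single tier of three-member districts already forces the rule to be ordinal outside finitely many hyperplanes (Theorem~\ref{Three}).

Earlier axiomatic work on two-tier elections has concentrated on arbitrary districts. \citet{Chambers2008} requires direct and indirect aggregation to agree however the voters are grouped, and he obtains rules under which individual voters hold vetoes (see also \citealt{Bervoets2012}). \citet{Laffond2000} study representatives who hold the majority tournaments of their constituencies, as ours do, and show that Condorcet choice functions are sensitive to the apportionment. Majority voting in random groups appears in Galam's \citeyearpar{Galam1986} study of hierarchies with two alternatives and in the study of metric distortion by \citet{Goel2025}. We are not aware of earlier work that determines which voting rules are consistent with random districting.

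Section~\ref{UW} proves the main theorem. Section~\ref{All} treats profiles with equal or zero margins, and then ballots with indifference, where District Consistency leads to C1. Section~\ref{MinimaxSec} applies the main theorem to characterize Minimax for any number of candidates. Section~\ref{ThreeSec} treats three-member districts, and Section~\ref{Conclusion} lists open questions. Table~\ref{Summary} collects the characterizations.

\begin{table}[h]
\begin{center}\small
\begin{tabular}{lp{1.6in}p{1.5in}p{1.2in}}
\textbf{result} & \textbf{domain and assumptions} & \textbf{axioms} & \textbf{rules}\\ \hline
Theorem \ref{Main} & uniquely weighted, over any set of ballots & DC & determined by ordinal margin graph and overlap pattern\\ \hline
Corollary \ref{LinCor} & uniquely weighted, linear & DC, Block Invariance & ordinal\\ \hline
Theorem \ref{AllThm} & all tournament profiles & DC, Preferential Equality, Neutral Reversal & ordinal\\ \hline
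Theorem \ref{C1Thm} & all asymmetric ballots; margin-based & DC & C1\\ \hline
Theorem \ref{MinimaxThm} & linear; selects winners & DC, Majority, Positive Involvement, Resolvability, Continuity & Minimax\\ \hline
Theorem \ref{Three}.2 & all tournament profiles; resolvable, continuous hyperplane method & consistency with three-member districts & ordinal
\end{tabular}
\end{center}
\caption{The characterizations proved below. DC stands for District Consistency.}\label{Summary}
\end{table}

\section{Characterization for uniquely weighted profiles}\label{UW}

\subsection{District Consistency}

A \textit{distribution} is a probability distribution on ballots. We write $\pi_\bP$ for the distribution of ballots in $\bP$, and $\delta_S$ for the distribution concentrated on the ballot $S$. The distributions of profiles are exactly the rational ones. Margins, ordinal margin graphs, and unique weightedness are defined for all real distributions by using probabilities in place of counts.

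For odd $k$, let $\mathrm{maj}(S_1,\dots,S_k)$ be the ballot consisting of the comparisons that belong to more than half of the ballots $S_1,\dots,S_k$. Define
\[
D_k\pi=\sum_{S_1,\dots,S_k}\pi(S_1)\cdots\pi(S_k)\,\delta_{\mathrm{maj}(S_1,\dots,S_k)}.
\]
This is the distribution of the ballot of a delegate for $k$ voters drawn independently from $\pi$. It is thus the limiting distribution of delegates' ballots when many copies of an electorate are partitioned at random into districts of size $k$. Note that $D_1$ is the identity. The formula also defines $D_k$ on signed measures, as a homogeneous polynomial map of degree $k$.

\begin{definition}
A \textit{districting map} is a map $\pi\mapsto\sum_k\lambda_kD_k\pi$ on distributions, where $k$ ranges over finitely many odd positive integers and the weights $\lambda_k\geq 0$ sum to $1$. A \textit{scheme} is a finite composition of districting maps with rational weights, each of which is a \textit{tier} of the scheme. A profile $\bA$ is an \textit{assembly} of $\bP$ if $\pi_\bA=\Phi\pi_\bP$ for some scheme $\Phi$.
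\end{definition}

\noindent Here $\lambda_k$ is the share of seats held by districts of size $k$. A delegate's ballot may be cyclic even if the voters' ballots are linear, so a rule designed for linear profiles may not apply to the assembly. We therefore allow the assembly to use any rule at all.

\begin{definition}\label{DC}
A voting rule $F$ satisfies \textit{District Consistency} if there is a voting rule $G$ on the domain of all profiles such that $G(\bA)=F(\bP)$ whenever $\bP\in\mathrm{dom}(F)$ and $\bA$ is an assembly of $\bP$.
\end{definition}

\begin{lemma}\label{Common}
$F$ satisfies District Consistency if and only if $F(\bP)=F(\bQ)$ whenever $\bP,\bQ\in\mathrm{dom}(F)$ have a common assembly.
\end{lemma}
\begin{proof}
From left to right, a common assembly $\bA$ gives $F(\bP)=G(\bA)=F(\bQ)$. From right to left, set $G(\bA)=F(\bP)$ if $\bA$ is an assembly of some $\bP\in\mathrm{dom}(F)$, and define $G(\bA)$ arbitrarily otherwise.
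\end{proof}

Every profile is an assembly of itself. So District Consistency implies that $F(\bA)=F(\bP)$ for every assembly $\bA$ of $\bP$ in $\mathrm{dom}(F)$, and in particular that $F(\bP)$ depends only on $\pi_\bP$. If $F$ is defined on all profiles, the axiom says just that a single tier of districting never changes the outcome of $F$.

\subsection{Overlap patterns}

The Pareto rule, which selects the candidates to whom no candidate is unanimously preferred, satisfies District Consistency without being ordinal. This is because districting preserves a second feature of a profile.

\begin{definition}
The \textit{overlap pattern} of a distribution is the set of pairs of comparisons, not necessarily distinct, that appear together on some ballot of positive probability. The overlap pattern of $\bP$ is that of $\pi_\bP$. A profile is \textit{diverse} if any two comparisons that are not reverses of each other appear together on one of its ballots.
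\end{definition}

\noindent All diverse profiles have the same overlap pattern, and any profile containing every linear order is diverse.

Let $h_k(p)$ be the probability of more than $k/2$ successes in $k$ independent trials with success probability $p$. For odd $k$, we have $h_k(1-p)=1-h_k(p)$, and $h_k'(p)$ is a positive multiple of $(p(1-p))^{(k-1)/2}$. The map $D_k$ turns a margin $\mu\in[-1,1]$ into
\[
g_k(\mu)=2h_k\big(\tfrac{1+\mu}{2}\big)-1.
\]
Thus $g_k$ is an odd polynomial of degree exactly $k$ that is strictly increasing on $[-1,1]$.

\begin{lemma}\label{Preserve}
Districting maps preserve ordinal margin graphs and overlap patterns, and they never remove a ballot from the support.
\end{lemma}
\begin{proof}
Every margin is transformed by the same odd, strictly increasing function $\sum_k\lambda_kg_k$, which gives the first claim. A district whose members all submit $S$ reports $S$, so no ballot and no overlap is lost. If a delegate reports two comparisons, then each is held by a majority of the district, so some member holds both. Hence no overlap is gained.
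\end{proof}

\subsection{Proof of characterization}\label{MainProof}

On uniquely weighted profiles, districting preserves nothing else.

\begin{theorem}\label{Main}
Let $\mathcal{D}$ be any set of ballots, and let $F$ be a voting rule on the domain of uniquely weighted profiles with ballots in $\mathcal{D}$. Then $F$ satisfies District Consistency if and only if $F(\bP)$ depends only on the ordinal margin graph and the overlap pattern of $\bP$.
\end{theorem}

The plan is to show that, after a suitable scheme has been applied, the choice of district sizes in one more tier can move the distribution in every direction that the overlap pattern allows. Nearby electorates will then have a common assembly.

Until the proof of the theorem, fix a uniquely weighted real distribution $\pi$. Let $E$ be the set of unordered pairs of candidates. We identify each ballot with the set $S\subseteq E$ of pairs on which it \textit{dissents} from the majority tournament of $\pi$, so that this tournament is the ballot $\varnothing$. For a signed measure $\nu$ and $Z\subseteq E$, let
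\[
q_Z(\nu)=\sum_{S\supseteq Z}\nu(S).
\]
For a distribution, this is the probability of dissenting on every pair in $Z$. We write $q_e$ for $q_{\{e\}}$ and $Z-e$ for $Z\setminus\{e\}$. The numbers $q_e(\pi)$ are distinct and less than $1/2$.

Let $\cB$ be the set of ballots all of whose pairs of comparisons belong to the overlap pattern of $\pi$. Every distribution with this overlap pattern is supported within $\cB$. The next lemma is the standard interpolation argument for majority operations (\citealt{Baker1975}).

\begin{lemma}\label{Support}
For $n\geq |E|$, the support of $D_3^n\pi$ is $\cB$.
\end{lemma}
\begin{proof}
It is contained in $\cB$ by Lemma~\ref{Preserve}. Let $S\in\cB$. We show by induction on $n$ that if $|Z|\leq n+2$, then some ballot in the support of $D_3^n\pi$ agrees with $S$ on $Z$. For $n=0$, this is the definition of $\cB$. Since supports only grow, in the step from $n$ to $n+1$ we may assume $|Z|=n+3$. Choose distinct $e_1,e_2,e_3\in Z$ and ballots $S_i$ in the support of $D_3^n\pi$ agreeing with $S$ on $Z-e_i$. Then $\mathrm{maj}(S_1,S_2,S_3)$ agrees with $S$ on $Z$.
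\end{proof}

Let $\cO$ be the set of distributions that have support $\cB$, have the ordinal margin graph of $\pi$, and are limits of distributions $\Phi\pi$ with $\Phi$ a scheme. This set is nonempty by Lemma~\ref{Support}. By Lemma~\ref{Preserve} and continuity, it is closed under districting maps with real weights. For $\rho\in\cO$, the law of large numbers gives $D_k\rho\to\delta_\varnothing$ as $k\to\infty$. Hence $\varnothing\in\cB$, and
\begin{equation}\label{Dilute}
\rho_t:=t\rho+(1-t)\delta_\varnothing\in\cO\qquad\text{for all }\rho\in\cO\text{ and }0<t\leq 1.
\end{equation}
Indeed, $\rho_t$ is the limit of $t\rho+(1-t)D_k\rho$, its support is $\cB$, and $q_e(\rho_t)=tq_e(\rho)$ for all $e$.

The main step is to show that districting can break every accidental equality between the numbers $q_Z$. Let $\cB_Z=\{S\in\cB\mid Z\subseteq S\}$.

\begin{lemma}\label{Separate}
If $q_Z(\rho)=q_{Z'}(\rho)$ for all $\rho\in\cO$, then $\cB_Z=\cB_{Z'}$.
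\end{lemma}
\begin{proof}
We use induction on the size of $Y=Z\cup Z'$, the case $Y=\varnothing$ being trivial. Members of $\cO$ have support $\cB$, so if one of $\cB_Z,\cB_{Z'}$ is empty, then so is the other. Assume both are nonempty. Let $e\in Y$ be the pair with the largest value of $q_e$. This is the same pair throughout $\cO$.

Fix $\rho\in\cO$, and note that $q_e(\rho)>0$. Consider the homogeneous cubic polynomial
\[
R(\nu)=q_Z(D_3\nu)-q_{Z'}(D_3\nu).
\]
Since $\cO$ is closed under districting maps, $R$ vanishes on all convex combinations of the distributions $D_k\rho$. By homogeneity, it vanishes on all their nonnegative combinations. Being a polynomial, it then vanishes on their linear span. Moreover, $R(\nu)$ depends only on the marginal $\nu^Y$, by which we mean the image of $\nu$ under $S\mapsto S\cap Y$. So $R$ vanishes on the space $W$ spanned by the marginals $(D_k\rho)^Y$.

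The space $W$ is finite-dimensional and therefore closed. It contains $\rho^Y$ and the limit $\delta_\varnothing$. We claim that it also contains $\delta_{\{e\}}$. For $f\in Y-e$, put $p=q_e(\rho)$ and $p'=q_f(\rho)$, so that $p'<p<1/2$. Comparing the binomial sums term by term gives
\[
\frac{h_k(p')}{h_k(p)}\leq\left(\frac{p'(1-p')}{p(1-p)}\right)^{k/2}\longrightarrow 0.
\]
Thus a large district that dissents somewhere in $Y$ almost always dissents, within $Y$, on $e$ alone. That is,
\[
\frac{(D_k\rho)^Y-\delta_\varnothing}{h_k(p)}\longrightarrow\delta_{\{e\}}-\delta_\varnothing,
\]
which proves the claim.

It follows that $R(\rho+s\delta_{\{e\}})=0$ for all real $s$. The coefficient of $s$ in $q_Z(D_3(\rho+s\delta_{\{e\}}))$ is three times the probability that $Z\subseteq\mathrm{maj}(S_1,S_2,\{e\})$, where $S_1,S_2$ are drawn independently from $\rho$. This event occurs exactly when both ballots contain $Z-e$ and at least one contains $Z$, whether or not $e\in Z$. Its probability is
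\[
2q_Z(\rho)\,q_{Z-e}(\rho)-q_Z(\rho)^2.
\]
This must equal the corresponding expression for $Z'$. Since $q_Z(\rho)=q_{Z'}(\rho)>0$, we obtain $q_{Z-e}(\rho)=q_{Z'-e}(\rho)$. As $\rho\in\cO$ was arbitrary, the inductive hypothesis gives $\cB_{Z-e}=\cB_{Z'-e}$.

If $e$ belongs to both $Z$ and $Z'$, intersecting with $\cB_{\{e\}}$ gives $\cB_Z=\cB_{Z'}$. Otherwise we may assume $e\notin Z'$. Then $\cB_Z\subseteq\cB_{Z-e}=\cB_{Z'}$. The two sets have the same probability under a distribution with support $\cB$, so they are equal.
\end{proof}

\begin{proposition}\label{Basis}
Let $N=|\cB|$. There is a scheme $\Phi$ such that the distributions
\[
D_1\Phi\pi,\quad D_3\Phi\pi,\quad\dots,\quad D_{2N-1}\Phi\pi
\]
form a basis of $\mathbb{R}^{\cB}$.
\end{proposition}
\begin{proof}
We first find $\rho\in\cO$ for which the numbers $q_S(\rho)$, $S\in\cB$, are all distinct. For $S\in\cB$, the smallest member of $\cB_S$ is $S$. So for distinct $S,S'\in\cB$, Lemma~\ref{Separate} and continuity give a scheme $\Psi$ with $q_S(\Psi\pi)\neq q_{S'}(\Psi\pi)$. By adding identity tiers and zero weights, we may assume that these finitely many schemes have the same number of tiers and use the same district sizes. They then belong to one family $\Psi_\lambda$, where the list $\lambda$ of all weights ranges over a product of real simplices. Each difference $q_S(\Psi_\lambda\pi)-q_{S'}(\Psi_\lambda\pi)$ is a polynomial in $\lambda$ that is not identically zero on this convex set. Hence their product is not identically zero either, and we take $\rho=\Psi_\lambda\pi$ at a point where it is nonzero.

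Now consider $\rho_t$ from (\ref{Dilute}). A voter drawn from $\rho_t$ is drawn from $\rho$ with probability $t$ and otherwise submits $\varnothing$. Let $S\in\cB$ be nonempty. A district of size $2j-1$ can dissent on all of $S$ only if at least $j$ members are drawn from $\rho$. If exactly $j$ are, it does so just in case each of them dissents on all of $S$. Therefore, as $t\to0$,
\[
q_S(D_{2j-1}\rho_t)=\binom{2j-1}{j}\,t^j\big(q_S(\rho)^j+O(t)\big),\qquad\text{while}\qquad q_\varnothing(D_{2j-1}\rho_t)=1.
\]
Form the matrix of these numbers, with rows $S\in\cB$ and columns $j=1,\dots,N$, and expand its determinant along the row $\varnothing$. The minor omitting column $j$ is $O(t^{N(N+1)/2-j})$. So only the minor omitting column $N$ contributes to the coefficient of $t^{N(N-1)/2}$, and this coefficient is a nonzero multiple of
\[
\det\big(q_S(\rho)^j\big)_{S\in\cB\setminus\{\varnothing\},\;1\leq j\leq N-1}.
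\]
This Vandermonde determinant is nonzero, because the $q_S(\rho)$ are distinct and positive. Hence the $N$ distributions $D_{2j-1}\rho_t$ are linearly independent for small $t>0$. Linear independence is an open condition and $\rho_t\in\cO$, so the same holds with some $\Phi\pi$ in place of $\rho_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
The right-to-left direction follows from Lemmas~\ref{Common} and \ref{Preserve}. For the other direction, suppose $F$ satisfies District Consistency and $\bP,\bQ\in\mathrm{dom}(F)$ have the same ordinal margin graph and overlap pattern. For $s\in[0,1]$, let $\pi_s=(1-s)\pi_\bP+s\pi_\bQ$. Each $\pi_s$ has that same graph and pattern, and hence the same set $\cB$. For rational $s$, the profiles with distribution $\pi_s$ belong to $\mathrm{dom}(F)$ and share an outcome $f(s)$.

Fix a real $s\in[0,1]$, and let $\Phi$ be the scheme given by Proposition~\ref{Basis} for $\pi_s$. The distributions $v_j(u)=D_{2j-1}\Phi\pi_u$, for $1\leq j\leq N$, are supported within $\cB$ and depend continuously on $u$. They form a basis of $\mathbb{R}^\cB$ at $u=s$. Choose a rational distribution $\omega$ on $\cB$ whose coordinates in this basis are all positive. For every $u$ in some neighborhood of $s$, the $v_j(u)$ still form a basis, and
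\[
\omega=\sum_{j=1}^N\lambda_j(u)\,D_{2j-1}\Phi\pi_u\qquad\text{with all }\lambda_j(u)>0.
\]
Comparing total masses shows that the $\lambda_j(u)$ sum to $1$. They are rational if $u$ is, since they solve a nonsingular rational linear system. So for every rational $u$ in this neighborhood, a profile with distribution $\omega$ is an assembly of the profiles with distribution $\pi_u$. By Lemma~\ref{Common}, $f$ is constant on the rational points of the neighborhood.

Finitely many such relatively open intervals cover $[0,1]$, and any two that overlap share a rational point. Hence $F(\bP)=f(0)=f(1)=F(\bQ)$.
\end{proof}

A rule satisfies \textit{Block Invariance} (\citealt{HP2025}) if its outcome is unchanged by adding one voter for each linear order of $X$. This operation preserves margins and makes any profile diverse. So taking $\mathcal{D}$ to be the set of linear orders gives the following.

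\begin{corollary}\label{LinCor}
Let $F$ be a voting rule on the domain of uniquely weighted linear profiles.
\begin{enumerate}
\item If $F$ satisfies District Consistency, then its restriction to diverse profiles is ordinal.
\item $F$ is ordinal if and only if it satisfies District Consistency and Block Invariance.
\end{enumerate}
\end{corollary}

\noindent For fixed $X$, the proportion of linear profiles that are diverse and uniquely weighted tends to $1$ as the number of voters grows. So part 1 covers almost all large elections.

\section{Characterization for all profiles}\label{All}

The proof of Lemma~\ref{Separate} used the fact that no two margins are equal. To cover the remaining profiles, we take rules defined on all profiles of tournaments and add the two axioms used by \citet{DHP2025}.

\subsection{Preferential Equality and Neutral Reversal}

For tournament ballots, the axioms read as follows. The second is due to \citet{Saari2003}.

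\begin{definition}
A voting rule satisfies \textit{Preferential Equality} if, whenever two ballots in a profile both contain $(x,y)$, replacing $(x,y)$ by $(y,x)$ on the first gives the same outcome as doing so on the second. It satisfies \textit{Neutral Reversal} if its outcome is unchanged by adding two voters whose ballots are reverses of each other.
\end{definition}

\begin{theorem}\label{AllThm}
A voting rule $F$ on the domain of all profiles is ordinal if and only if it satisfies Preferential Equality, Neutral Reversal, and District Consistency.
\end{theorem}
\begin{proof}
An ordinal rule is margin-based, so it satisfies the first two axioms. It satisfies the third by Lemma~\ref{Preserve}.

Conversely, assume the axioms. As in \citealt{DHP2025}, Preferential Equality lets two voters who disagree on a pair trade their opinions on it: apply the axiom to the profile in which both hold the same opinion. Any two profiles with the same voters and margins are connected by such trades. Now suppose the margins of $\bP$ are a positive multiple of those of $\bQ$. By District Consistency, we may replicate the profiles so that their margins are equal. Their numbers of voters then have the same parity. We may equalize these numbers by Neutral Reversal and then rename the voters. Hence $F(\bP)=F(\bQ)$.

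Fix an ordinal margin graph whose edges fall into $r$ classes of equal margin. The case $r=0$ has just been covered, so let $r\geq1$, and let
\[
K=\{\mu\in\mathbb{R}^r\mid 1>\mu_1>\dots>\mu_r>0\}.
\]
For rational $\mu\in K$, choosing the comparisons independently gives a rational distribution with this graph and margins $\mu_1,\dots,\mu_r$. Let $f(\mu)$ be its outcome. By the previous paragraph, it suffices to show that $f$ is constant.

Apply $g_k$ to vectors coordinatewise. The polynomials $g_1,g_3,\dots,g_{2r-1}$ span the odd polynomials of degree less than $2r$. So by the Vandermonde determinant, the vectors $g_1(\mu),\dots,g_{2r-1}(\mu)$ form a basis of $\mathbb{R}^r$ for every real $\mu\in K$. Choose a rational vector $w$ with positive coordinates in this basis. For all rational $\mu'$ near $\mu$, the vector $w$ is a positive rational combination of $g_1(\mu'),\dots,g_{2r-1}(\mu')$. After normalizing the coefficients, we see that a profile with margins $\mu'$ has an assembly whose margins are a positive multiple of $w$. Thus $f$ is constant on the rational points near each real point of $K$. Since $K$ is connected, $f$ is constant.
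\end{proof}

\subsection{Allowing indifference}\label{Indifference}

In this subsection only, a ballot is any asymmetric relation on $X$. A delegate reports $(x,y)$ if more members of the district submit $(x,y)$ than submit $(y,x)$. The other definitions are unchanged. A rule is \textit{C1} if its outcome depends only on the signs of the margins.

\begin{theorem}\label{C1Thm}
A margin-based voting rule $F$ on the domain of all profiles of asymmetric relations is C1 if and only if it satisfies District Consistency.
\end{theorem}
\begin{proof}
Suppose shares $p$, $p'$, and $r$ of the voters submit $(x,y)$, $(y,x)$, and neither, and let $\mu=p-p'$. Pair each composition of a district with the composition in which the two opinions are exchanged. This shows that the delegates' margin has the sign of $\mu$, so C1 rules satisfy District Consistency. For districts of size three, the delegates' margin is
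\begin{equation}\label{TieFormula}
p^3-p'^3+3pp'(p-p')+3r(p^2-p'^2)+3r^2(p-p')=\tfrac12\,\mu\,(3+3r^2-\mu^2).
\end{equation}

Now assume District Consistency. By Theorem~\ref{AllThm}, $F$ is ordinal on profiles of tournaments. Doubling any profile preserves its outcome and produces even margins, which some profile of tournaments also has. So $F$ is ordinal on its whole domain.

Given $\bP$, assign to each edge $e$ of its ordinal margin graph a rational $r_e\in[0,1/2]$, so that these numbers are ordered as the edges are. Let $\bQ$ be a profile in whose distribution each edge $e$ has margin $1/2$ and a share $r_e$ of indifferent voters, while everyone is indifferent on the other pairs. By (\ref{TieFormula}), $D_3\pi_\bQ$ has the ordinal margin graph of $\bP$, so $F(\bP)=F(\bQ)$. All edges of $\bQ$ have equal margins, so its ordinal margin graph depends only on the signs of the margins of $\bP$. Hence $F$ is C1.
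\end{proof}

This collapse to C1 comes from letting indifferent members abstain within their districts. If they instead toss fair coins, margins are again transformed by $g_k$, and every ordinal rule remains consistent.

\section{Characterization of Minimax}\label{MinimaxSec}

A \textit{voting method} is a voting rule whose outcomes are nonempty sets of candidates. In this section, its domain is the set of linear profiles. Minimax selects the candidates $x$ with the lowest \textit{score} $\max_{y\neq x}\cM_\bP(y,x)$. Axiomatizations for three candidates are given by \citet{HP2025} and \citet{Brandt2025}. District Consistency yields one for every fixed $X$.

\subsection{Four axioms satisfied by Plurality}

Let $n\bP+\bQ$ consist of $n$ copies of $\bP$ and one copy of $\bQ$, with the voters named in some fixed way. Here $\bQ$ is allowed to be empty.

\begin{definition}\label{FourAxioms}
A voting method $F$ satisfies
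\begin{enumerate}
\item \textit{Majority} if $F(\bP)=\{x\}$ whenever more than half of the voters rank $x$ first;
\item \textit{Positive Involvement} if a winner $x$ remains a winner when a voter who ranks $x$ first is added;
\item \textit{Resolvability} if for each $x\in F(\bP)$, there is a $\bQ$ with $F(n\bP+\bQ)=\{x\}$ for infinitely many $n$;
\item \textit{Continuity} if for all $\bP$ and $\bQ$, we have $F(n\bP+\bQ)\subseteq F(\bP)$ for all sufficiently large $n$.
\end{enumerate}
\end{definition}

\noindent Resolvability adapts the condition of \citet{Tideman1987}. It says that a vanishing share of new voters can break a tie in favor of any tied winner. Continuity says that a vanishing share cannot turn a loser into a winner (cf.~\citealt{Young1975}).

\begin{theorem}\label{MinimaxThm}
A voting method on the domain of linear profiles satisfies District Consistency, Majority, Positive Involvement, Resolvability, and Continuity if and only if it is Minimax.
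\end{theorem}

\subsection{Proof of characterization}

Recall that a \textit{Condorcet winner} has a positive margin over every other candidate. The combinatorial part of the proof is the following.

\begin{proposition}\label{Core}
Let $F$ satisfy Positive Involvement. Suppose that on diverse, uniquely weighted profiles, $F$ is ordinal, selects a single winner, and selects the Condorcet winner when there is one. Then $F$ agrees with Minimax on these profiles.
\end{proposition}

\citet{Holliday2024} proved that no ordinal, resolvable method satisfies Positive Involvement and the Condorcet winner and loser criteria, and \citet{Holliday2026} removed the assumption of ordinality from this impossibility. Footnote 11 of the first paper suggests that its axioms, without the Condorcet loser criterion, may characterize Minimax for four candidates. Together with Lemma 3 of that paper, Proposition~\ref{Core} confirms the suggestion on uniquely weighted profiles, for any number of candidates.

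Fix $F$ as in the proposition. A \textit{schedule} is a list of the edges of a tournament on $X$, read as an ordinal margin graph with the largest margin first. Each schedule has a single winner under $F$. By the theorem of \citet{Debord1987}, any antisymmetric matrix of even integers is the margin matrix of a linear profile, which we can make diverse by adding every linear order. Part 3 of the next lemma is a known argument (\citealt{Moulin1988}, \citealt{Perez2001}).

\begin{lemma}\label{Moves}$\,$
\begin{enumerate}
\item Suppose an edge $(c,d)$ overtakes the edge $(a,b)$ immediately before it. If the winner changes, then the old winner is $a$ or $d$, and the new winner is $c$ or $b$.
\item Suppose the last edge $(a,b)$ is reversed. If the winner changes, then the old winner is $a$.
\item If $x$ wins and $(z,x)$ is an edge, then some edge into $z$ precedes $(z,x)$.
\end{enumerate}
\end{lemma}
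\begin{proof}
For part 1, let the old winner be $x\notin\{a,d\}$. There is a linear order with $x$ first, $c$ above $d$, and $b$ above $a$, since these requirements contain no cycle. Realize the schedule with even margins that are at least $10$ and differ by at least $10$, except that those of $(a,b)$ and $(c,d)$ differ by $2$. Adding two voters with this linear order produces the new schedule, so $x$ still wins. The claim about the new winner follows by applying this to the reverse move.

For part 2, let the old winner be $x\neq a$. Give the last edge margin $2$, keep all margins even and at least $10$ apart, and add four voters who rank $x$ first and $b$ above $a$. This produces the new schedule, so $x$ still wins.

For part 3, suppose no edge into $z$ precedes $(z,x)$. Realize the schedule by a profile $\bP$ whose margins are multiples of $4$. Add $\cM_\bP(z,x)-1$ copies of a linear order with $x$ first and $z$ second. The result is uniquely weighted, since margins shifted in the same direction remain distinct and margins shifted in opposite directions are incongruent modulo $4$. Now $z$ is the Condorcet winner, but $x$ wins by Positive Involvement, a contradiction.
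\end{proof}

\begin{proof}[Proof of Proposition~\ref{Core}]
Consider a schedule with Minimax winner $y$. We may assume that there is no Condorcet winner. Let $U$ be the set of edges that precede the first edge into $y$. Then $U$ contains an edge into every candidate except $y$. A \textit{tail} is any way of orienting and listing the remaining pairs. For a tail $\beta$, let $W(\beta)$ be the set of candidates who win some schedule consisting of an ordering of $U$ followed by $\beta$. It suffices to show that $W(\beta)=\{y\}$ for every tail $\beta$.

We claim that
\begin{equation}\label{Pred}
\text{if }x\in W(\beta)\text{ and }(z,x)\in U\text{, then }z\in W(\beta)\setminus\{y\}.
\end{equation}
Take an ordering of $U$ for which $x$ wins. By Lemma~\ref{Moves}.3, $U$ contains an edge into $z$, so $z\neq y$. Among the edges preceding $(z,x)$, call those ending in $x$ or $z$ \textit{special}. No special edge starts at $x$, since $(x,z)$ is not an edge, and no nonspecial edge ends at $x$. So by Lemma~\ref{Moves}.1, $x$ remains the winner when a nonspecial edge overtakes a special one. We may therefore assume that the special edges come immediately before $(z,x)$. Now let $(z,x)$ overtake them one at a time. At the end, no edge into $z$ precedes $(z,x)$, so $x$ no longer wins. At the first change of winner, the overtaken edge ends in $x$ or $z$. By Lemma~\ref{Moves}.1, the new winner is then $z$. This proves (\ref{Pred}).

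Suppose $W(\beta)$ contains some $x_0\neq y$. Two applications of (\ref{Pred}) give $x_1,x_2\in W(\beta)\setminus\{y\}$ with $(x_1,x_0),(x_2,x_1)\in U$. The three candidates are distinct, since $U$ is asymmetric. Let $\beta'$ be obtained from $\beta$ by exchanging two consecutive edges or reversing the last edge. By Lemma~\ref{Moves}, there are at most two candidates whom this move can unseat, and they do not depend on the ordering of $U$. So one of $x_0,x_1,x_2$ belongs to $W(\beta')$.

These moves connect all tails. Hence $W(\gamma)$ contains a candidate other than $y$ for every tail $\gamma$. But if $\gamma$ has no edge into $y$, then $y$ is the Condorcet winner for every ordering of $U$, so $W(\gamma)=\{y\}$. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MinimaxThm}]
Minimax is ordinal, so it satisfies District Consistency. It selects Condorcet winners uniquely, so it satisfies Majority. A new voter who ranks $x$ first lowers the score of $x$ by $1$ and any other score by at most $1$, which gives Positive Involvement. For a linear order $L$ of $X\setminus\{x\}$, the two ballots $xL$ and $xL^{-1}$ together lower the score of $x$ and of no one else, which gives Resolvability. Strict inequalities between scores in $\bP$ persist in $n\bP+\bQ$ for large $n$, which gives Continuity.

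Conversely, let $F$ satisfy the axioms. We check the hypotheses of Proposition~\ref{Core}. By Corollary~\ref{LinCor}, $F$ is ordinal on diverse, uniquely weighted profiles. If $\bP$ is such a profile, then for any $\bQ$ and large $n$, the profile $n\bP+\bQ$ is diverse and has the same ordinal margin graph. So Resolvability implies that $F(\bP)$ is a singleton.

Next, take a schedule with Condorcet winner $x$, and let $m=|X|$. Start with one copy of each linear order and $m!$ pairs of ballots $xL$, $xL^{-1}$. Following \citet{McGarvey1953}, we can raise a margin $\cM(x,y)$ by $2$ with a pair $xyL$, $L^{-1}xy$. For $y,z\neq x$, we can raise $\cM(y,z)$ by $2$ with a pair $xyzL$, $L^{-1}yzx$. In each case, $L$ orders the remaining candidates, no other pair of candidates is affected, and one of the two voters ranks $x$ first. We can thus realize the schedule by a diverse profile in which a majority ranks $x$ first. So $x$ wins the schedule, and Proposition~\ref{Core} applies.

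Now let $\bP$ be any linear profile, and let $x$ be one of its Minimax winners. Choose a diverse, uniquely weighted $\bQ$ in which $x$ is the Condorcet winner and the edges from $x$ precede all others. For large $n$, the profile $n\bP+\bQ$ is diverse and uniquely weighted, and its Minimax winner is $x$. Hence $F(n\bP+\bQ)=\{x\}$, and $x\in F(\bP)$ by Continuity. Thus $F$ selects every Minimax winner in every profile.

Finally, if $x\in F(\bP)$, then for some $\bQ$ and infinitely many $n$, we have $F(n\bP+\bQ)=\{x\}$. By the previous paragraph, $x$ is the Minimax winner of these profiles. Since Minimax satisfies Continuity, $x$ is a Minimax winner of $\bP$.
\end{proof}

\section{Characterization with three-member districts}\label{ThreeSec}

We return to the domain of all profiles of tournaments. Call $F$ a \textit{hyperplane rule} if $F(\bP)$ depends only on the signs of finitely many linear forms in $\pi_\bP$ (cf.~\citealt{Xia2008}, \citealt{Mossel2013}). Borda, Kemeny, and all ordinal rules are examples. For such rules, we can do without districts of unequal size.

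\begin{theorem}\label{Three}
Let $F$ be a hyperplane rule on the domain of all profiles such that $F(\bA)=F(\bP)$ whenever $\pi_\bA=D_3\pi_\bP$.
\begin{enumerate}
\item There are finitely many hyperplanes such that $F$ is ordinal on the profiles whose distributions lie on none of them.
\item If $F$ is also a voting method satisfying Resolvability and Continuity on this domain, then $F$ is ordinal.
\end{enumerate}
\end{theorem}

\noindent Conversely, every ordinal rule satisfies the condition on $D_3$, by Lemma~\ref{Preserve}.

\begin{proof}
Let $\Delta$ be the open simplex of distributions with full support. A \textit{chamber} is the set of points of $\Delta$ with a given uniquely weighted ordinal margin graph. Take the linear hyperplanes defining $F$, together with those on which two margins are equal. They cut $\Delta$ into open \textit{cells}, each of which lies in a chamber and has a single outcome. Let $\Sigma$ be the set of points of $\Delta$ that lie in the closures of two cells with different outcomes. Call one of our hyperplanes $H$ a \textit{wall} if $\Sigma$ contains a nonempty relatively open subset of $H\cap\Delta$. Any two cells in a chamber are joined by a chain of cells sharing facets within that chamber. So for part 1, it suffices to show that no wall contains a uniquely weighted point of $\Delta$.

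Measure dissent from any fixed tournament, as in Section~\ref{MainProof}. The forms $q_Z$, for $Z\subseteq E$, are linear coordinates on signed measures. The majority of three bits $a,b,c$ is $ab+bc+ca-2abc$, so
\begin{equation}\label{Cubic}
q_Z\circ D_3=\sum_{(A,B,C)}(-2)^{|A\cap B\cap C|}\,q_Aq_Bq_C,
\end{equation}
where the sum is over ordered triples of subsets of $Z$ that cover each element of $Z$ at least twice. In the coordinates $q_Z$ with $Z\neq\varnothing$, the Jacobian of $D_3:\Delta\to\Delta$ is therefore triangular. Its diagonal entry for $Z$ is $3\sum_{A\cup B=Z}(-2)^{|A\cap B|}q_Aq_B$. This is three times the probability that two independent ballots disagree on every pair in $Z$, which is positive. So $D_3$ is a local diffeomorphism of $\Delta$.

Consequently, the rational points of a cell whose images lie in cells are dense in that cell. Since $D_3$ preserves outcomes, it follows that $D_3(\Sigma)\subseteq\Sigma$. Let $H$ be a wall. As $\Sigma$ lies in the union of our hyperplanes, the product of the polynomials $\ell\circ D_3$, over their defining forms $\ell$, vanishes on a relatively open subset of $H\cap\Delta$. By homogeneity, one factor vanishes on all of $H$. Thus $D_3(H)\subseteq H'$ for one of our hyperplanes $H'$. Since $D_3$ is a local diffeomorphism, $H'$ is again a wall. Call it a \textit{successor} of $H$.

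Suppose a wall contains a uniquely weighted $\pi\in\Delta$, and measure dissent from the majority tournament of $\pi$. By taking successors, we see that every $D_3^n\pi$ lies on a wall. These points are uniquely weighted. They converge to $\delta_\varnothing$, because $h_3(p)<p$ for $0<p<1/2$. Some wall $H$ contains infinitely many of them and hence contains $\delta_\varnothing$. A successor $H'$ of $H$ then contains $D_3\delta_\varnothing=\delta_\varnothing$. So the forms $\ell$ and $\ell'=\sum_Zc_Zq_Z$ defining $H$ and $H'$ do not involve $q_\varnothing$.

Since $\ell'\circ D_3$ vanishes on $H$, it is divisible by $\ell$. So is its coefficient of $q_\varnothing$, which by (\ref{Cubic}) is $3\sum_Zc_Zq_Z^2$. A quadratic form with a linear factor has rank at most two, so at most two of the $c_Z$ are nonzero. Both $\ell$ and $\ell'$ vanish somewhere in $\Delta$, where every $q_Z$ is positive. Hence, up to scaling,
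\[
\ell=q_Z-\kappa q_{Z'}\qquad\text{and}\qquad\ell'=q_Z-\kappa^2q_{Z'}
\]
for some $\kappa>0$ and distinct nonempty $Z,Z'$ with $|Z|\geq|Z'|$. Substituting $\kappa q_{Z'}$ for $q_Z$ in $\ell'\circ D_3$ must give the zero polynomial.

Suppose $|Z|\geq2$, and choose $e\in Z\setminus Z'$. By (\ref{Cubic}), the coefficient of $q_{Z'}\,q_e\,q_{Z-e}$ after the substitution is $6\kappa$ if $Z'\neq Z-e$, and it is $6\kappa-6\kappa^2$ if $Z'=Z-e$. In the second case $\kappa<1$, since $q_Z<q_{Z-e}$ on $\Delta$. So the coefficient is nonzero in both cases, a contradiction. Therefore $Z=\{e\}$ and $Z'=\{f\}$. The substitution now gives $2(\kappa^2-\kappa^3)q_f^3$, so $\kappa=1$. But then $H$ is the hyperplane $q_e=q_f$, which contains no uniquely weighted point. This contradiction proves part 1, where the excluded hyperplanes also include those bounding $\Delta$.

For part 2, call a profile \textit{generic} if its distribution lies in a cell. By part 1, the generic profiles in a chamber share an outcome. We claim that $F(\bP)$ is the union of the outcomes of the chambers whose closures contain $\pi_\bP$. This suffices, since that set of chambers depends only on the ordinal margin graph of $\bP$. If $\bQ$ is generic and lies in such a chamber, then the same is true of $n\bP+\bQ$ for large $n$. So Continuity gives one inclusion. For the other, let $x\in F(\bP)$. Resolvability gives profiles $\bP'$ with $F(\bP')=\{x\}$ and distributions arbitrarily near $\pi_\bP$. For generic $\bQ$ and large $n$, the profile $n\bP'+\bQ$ is generic and has outcome $\{x\}$ by Continuity. As there are finitely many chambers, some chamber with outcome $\{x\}$ has $\pi_\bP$ in its closure.
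\end{proof}

\section{Conclusion}\label{Conclusion}

A common objection to ordinal rules is that they discard the sizes of majorities. Our results give a reason for doing so. Majority representation changes those sizes even when districts are formed by lot. On diverse, uniquely weighted profiles without indifference, the ordinal margin graph is exactly what it leaves unchanged. The same principle marks one of the boundaries that \citet{DHP2025} hoped to locate. Among margin-based rules that accept the delegates' ballots, it characterizes the ordinal rules when every member of a district takes a side, and the C1 rules when members may abstain.

Several questions remain. Our proof of Theorem~\ref{Main} uses schemes with several tiers, and we do not know whether one tier suffices for a rule defined only on linear profiles. We also do not know how far Theorem~\ref{Three} extends beyond hyperplane rules. Finally, our delegates report pairwise majorities. One could instead let each district choose a ranking by some other rule and ask which features of an election survive that form of representation.

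\end{document}
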